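# Reading a Document Back from Its n-Gram Embedding: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The DisC embedding of Arora et al. (2018) adds up elementwise products of word vectors over the n-grams of a text. Compressed sensing shows that it preserves n-gram counts once the word dimension is of order nT log V, up to logarithmic factors, for T words from a vocabulary of size V. We ask at what dimension the embedding determines the text itself. For random documents with V = T^α and any α > 0 we find the threshold, including its constant. It *decreases* like 2αT/n, so it eventually falls below the sparsity of the signal. No choice of sign vectors does better than a random one. As n grows, the LSTM state that holds the embedding becomes an asymptotically optimal lossless code for the document, although every n-gram in it is unordered. For documents with distinct words we also give a decoder that works in dimension O(T log V / n) and runs in polynomial time when n = O(log V).

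## 1 Introduction

A natural way to understand a text embedding is to ask what can be recovered from it. Arora, Khodak, Saunshi & Vodrahalli (2018) did this for their *distributed cooccurrence* (DisC) embedding, which an LSTM with memory O(nd) computes from d-dimensional word vectors. The embedding has one block for each order k ≤ n. With random sign vectors, each block is a restricted isometry on the counts of unordered k-grams once d = Ω̃(nT log V).

That analysis treats the blocks as measurements of n unrelated sparse vectors, and so longer n-grams call for longer word vectors. But all the blocks describe one document, which has only T log V nats of entropy. Can the blocks share the work of storing it? It is not clear that they can. They are built from the same random signs, and each ignores the order of words inside an n-gram.

We show that they share it almost perfectly. Our results are the following.

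1. Let V = T^{α+o(1)} and h = ⌊1/α⌋ + 1. For each fixed n > h, recovery of the n-gram counts of a random document has a sharp threshold at

$$d^*=2T\max\left\{\frac{\alpha}{n-h+1},\ \frac{1-(h-1)\alpha}{n-h}\right\}.\tag{1}$$

   For n ≥ 8h this is also the threshold for recovering the document up to reversal (Section 4).

2. The proof rests on a joint anti-concentration bound. Each order k ≥ h at which two documents differ substantially lowers their chance of colliding in a coordinate by its own factor T^{−1/2}, up to an arbitrarily small loss in the exponent. This holds even when V is a small power of T, so that every sign is reused many times.

3. The embedding modulo 4 reveals the words at the two ends of the document. From there a greedy decoder reads any document of distinct words when d = O(T log V / n) (Section 5).

## 2 Related Work

DisC descends from the distributed representations of Plate (1995) and Kanerva (2009). Kasiviswanathan & Rudelson (2019) extended its restricted isometry analysis to linear transformations of the embedding. Such guarantees cannot reach our regime: once d is below the sparsity, the columns on the support of a block are linearly dependent. Reconstruction of text from embeddings has been studied experimentally for sums of n-gram vectors (Huang et al., 2018) and for neural encoders (Morris et al., 2023).

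The principle that an integer measurement carries ½ log T nats goes back to coin weighing (Erdős & Rényi, 1963). The closest results of that kind reconstruct a sparse graph or hypergraph from an order-optimal number of additive queries (Grebinski & Kucherov, 2000; Bshouty & Mazzawi, 2010). They concern one polynomial, whereas we have n dependent polynomials evaluated at the same points. Reconstruction from *uncompressed* counts is classical, both for ordered substrings (Dyer et al., 1994) and for unordered ones (Acharya et al., 2015). Our Lemma 4.2 is an auxiliary statement of that type.

General polynomial Littlewood–Offord bounds (Meka et al., 2016) give at best about V^{−1/2}, for a single polynomial. We need T^{−1/2} for each of several polynomials jointly. We use the method of decoupling and Taylor expansion that Berkowitz (2018) and Sah & Sawhney (2022) developed for subgraph counts. Section 5 uses an autocorrelation identity from the study of Barker sequences (Turyn & Storer, 1961), and its greedy step follows the idea of sequential decoding for convolutional codes.

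## 3 Document Embeddings as Polynomials

### 3.1 The DisC Embedding

A document is a sequence x ∈ [V]^T. A *k-window* is a run of k consecutive positions, and it is *degenerate* if it contains some word twice. Its *monomial* is the set of words occurring in it an odd number of times. For ξ ∈ {±1}^V write ξ^S = ∏_{w∈S} ξ_w, and define the multilinear polynomial

$$F_k^x(\xi)=\sum_{t=1}^{T-k+1}\xi_{x_t}\xi_{x_{t+1}}\cdots\xi_{x_{t+k-1}}.$$

For |S| = k, the coefficient of ξ^S is the number of k-windows with word set S. We call these numbers the *k-cooccurrence counts*. Like the analysis of Arora et al. (2018), they cover cooccurrences of distinct words.

Let ξ^{(1)}, …, ξ^{(d)} be independent and uniform in {±1}^V, and give word w the vector (ξ_w^{(1)}, …, ξ_w^{(d)})/√d. Up to the factor 1/√d, the DisC embedding z(x) is the integer array

$$z_{k,i}(x)=F_k^x(\xi^{(i)}),\qquad k\le n,\ i\le d.$$

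Reversing x does not change z(x). A *decoder* is given T, the word vectors and z(x).

We use two standard facts about a polynomial f of degree at most k in independent uniform signs (O'Donnell, 2014). If f is not identically zero, then P(f ≠ 0) ≥ 2^{−k}. By *hypercontractivity*, ‖f‖_r ≤ (r−1)^{k/2}‖f‖₂ for r ≥ 2.

### 3.2 Typical Documents

Outside Section 5 and Appendix C, α and n are fixed, T → ∞, and V = T^{α+o(1)}. Put

$$h=\lfloor 1/\alpha\rfloor+1,\qquad \gamma=\min\{1,h\alpha-1\}\in(0,\alpha],\qquad D_s=\max\{1,T/V^s\}.$$

Thus h is the first order at which the possible n-grams outnumber the positions by a power of T.

**Definition 3.1.** A document is *typical* if

1. every set of s words, 1 ≤ s ≤ n, is contained in at most D_s log² T of its n-windows, and
2. at most T^{1−γ/2} of its n-windows are degenerate.

Up to a factor n², the same bounds then hold for all windows of length at most n.

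**Lemma 3.1.** *A uniformly random document is typical with probability 1 − o(1).*

*Proof.* A window contains s given words with probability at most (n/V)^s. Split the n-windows into n classes of disjoint windows. By the Chernoff bound, the count in a class exceeds D_s log² T / n with probability at most 2^{−(log² T)/n}. There are only T^{O(1)} sets to consider. The expected number of degenerate windows is at most n²T/V, so the second condition follows from Markov's inequality. □

## 4 LSTMs as Lossless Encoders

**Theorem 4.1.** *Fix α > 0, n > h and ε > 0, and let d\* be as in (1).*

*(a) Suppose d ≥ (1+ε)d\*. There is a decoder that, for each typical x, outputs with probability 1 − e^{−Ω(T)} the polynomials F_k^x for all k ≤ n with kα ≠ 1. If n ≥ 8h or α > 2, it recovers a uniformly random document up to reversal with probability 1 − o(1).*

*(b) Suppose d ≤ (1−ε)d\*. For every choice of sign vectors and every decoder, the n-cooccurrence counts of a uniformly random document are recovered with probability o(1). The same therefore holds for the document.*

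When α > 1, so that the vocabulary is larger than the document, the threshold is 2T·max{α/n, 1/(n−1)}. The first term says that n blocks must store the whole text. The second says that n − 1 blocks must store its word order.

| d\*/T | n = 2 | n = 3 | n = 5 | n = 10 |
|---|---|---|---|---|
| α = 2 | 2 | 4/3 | 4/5 | 2/5 |
| α = 5/4 | 2 | 1 | 1/2 | 1/4 |
| α = 3/5 | – | 4/5 | 3/10 | 2/15 |

Table 1: The threshold for recovering the cooccurrence counts.

For every α the total size nd\* is (2α + O_α(1/n))T. The proof of (b) shows that the embedding can be stored with (½ + o(1)) log T nats per coordinate. At the threshold this comes to (1 + O_α(1/n)) T log V nats, which approaches the entropy of the document.

### 4.1 Collisions and Anti-Concentration

Fix 0 < η ≤ γ/(8h). Say that x and y are *far at order k* if the absolute values of the coefficients of F_k^x − F_k^y sum to at least T^{1−η/2}. Otherwise they are *close at order k*. The following bound is proved in Appendix A.

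**Theorem 4.2.** *For large T the following holds. If x and y are typical and far at every order in a set K ⊆ {h, …, n}, then*

$$\mathbb P_\xi\left(F_k^x(\xi)=F_k^y(\xi)\ \ \forall k\in K\right)\le T^{-|K|(1/2-7h\eta)}.$$

We balance it against a count of close documents.

**Lemma 4.1.** *If x is typical and h ≤ k ≤ n, then at most D_{k−1}^T · T^{o(T)} typical documents are close to x at order k. This is T^{(1−(h−1)α)T+o(T)} for k = h, and T^{o(T)} for k > h.*

*Proof.* Let y be such a document. Call a k-window of y *exceptional* if it is degenerate, or if its word set is not that of a k-window of x. There are o(T) exceptional windows. Specify their positions, their last words, and the first k − 1 words of y. This can be done in 2^T V^{o(T)} = T^{o(T)} ways.

Now reveal the other words from left to right. Each completes the preceding k − 1 distinct words to the word set of a k-window of x, so it has at most T^{o(1)}D_{k−1} possible values. □

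The last ingredient, proved in Appendix B, passes from counts to text.

**Lemma 4.2.** *Let n ≥ 8h. With probability 1 − o(1), a uniformly random x has the following property. Any y ∈ [V]^T with F_k^y = F_k^x for all 4h ≤ k ≤ n is x or its reversal.*

### 4.2 Proof of the Threshold

*Proof of Theorem 4.1(a).* By discarding coordinates we may take d = ⌈(1+ε)d\*⌉ = Θ(T). Choose η small enough that also 7hη ≤ 1/4 and (1+ε)(1−14hη) > 1. The decoder finds any typical y with z(y) = z(x) and outputs y and its polynomials.

Fix a typical x. For a typical y, let K(y) be the set of orders in {h, …, n} at which y is far from x. The d coordinates are independent, so Theorem 4.2 gives

$$\mathbb P(z(y)=z(x))\le T^{-d|K(y)|(1/2-7h\eta)}.$$

We sum this bound over three classes of y.

- **K(y) = {h, …, n}.** There are at most T^{αT+o(T)} such y, and d(n−h+1)/2 ≥ (1+ε)αT.
- **K(y) = {h+1, …, n}.** By Lemma 4.1 there are at most T^{(1−(h−1)α)T+o(T)} such y, and d(n−h)/2 ≥ (1+ε)(1−(h−1)α)T.
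- **K(y) is nonempty and omits an order k > h.** By Lemma 4.1 there are T^{o(T)} such y, and each collides with probability at most T^{−d/4}.

Each sum is T^{−Ω(T)}.

It remains to treat K(y) = ∅. For such y and kα ≠ 1, the difference F_k^x − F_k^y is an integer polynomial of one of two kinds. If kα > 1, it has degree at most n and its coefficients have absolute sum below T^{1−η/2}. If kα < 1, it has degree at most k and coefficients in [−T, T], and V^k = T^{1−Ω(1)}.

There are e^{o(T)} polynomials of these kinds. A nonzero one vanishes at all d points with probability at most (1−2^{−n})^d. So with probability 1 − e^{−Ω(T)} none does, which proves the first claim.

For n ≥ 8h the second claim follows from Lemmas 3.1 and 4.2. For α > 2 the words of a random document are distinct with probability 1 − o(1). Then F₁ and F₂ give the vertices and edges of a path, which determine it up to reversal. □

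*Proof of Theorem 4.1(b).* Fix the sign vectors. We may assume that the decoder is deterministic.

Disjoint windows of a random document are independent, so each z_{k,i} has variance at most 2nT. By Markov's inequality, with probability 1 − o(1) every block z_k lies within distance √(dT log T) of its mean. By a volume bound, such a ball contains at most (CT log T)^{d/2} = T^{d/2+o(T)} integer points.

For j ∈ {h−1, h}, the first j blocks are determined by the multiset of ordered j-grams together with the last j words. They therefore take at most

$$V^j\binom{T+V^j}{T}\le T^{(j\alpha-1)_+T+o(T)}$$

values. So with probability 1 − o(1), z(x) lies in a fixed set of size at most T^{E_j+o(T)}, where

$$E_{h-1}=(n-h+1)d/2,\qquad E_h=(h\alpha-1)T+(n-h)d/2.$$

Since d ≤ (1−ε)d\*, one of these exponents is αT − Ω(T).

Typical documents with equal n-cooccurrence counts are close at order n. By Lemma 4.1, each output of the decoder is thus correct for at most T^{o(T)} typical documents. The success probability is at most o(1) + T^{αT−Ω(T)}V^{−T} = o(1). □

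## 5 Efficient Recovery with Long n-Grams

The decoder above searches exhaustively. The decay of the dimension with n is also available to a simple algorithm, and here n may grow with T.

**Theorem 5.1.** *There is an absolute constant C such that the following holds. Let x be any document of T distinct words, let 2 ≤ n ≤ √T, and let d ≥ CT log V / n. With probability at least 1 − 1/V, x is recovered up to reversal in time 2^n·poly(V, d). If its first n − 1 words are known, the time is poly(V, d).*

Taking n to be a large multiple of log V, when this is at most √T, gives polynomial-time recovery with d < T. With a known opening and n = ⌊√T⌋, dimension O(√T log V) is enough.

### 5.1 The Low-Order Bits Reveal the Ends

Let P₀ be an independent uniform sign, and let P_t = P₀ξ_{x₁}⋯ξ_{x_t}. Then

$$F_k^x(\xi)=\sum_{s=0}^{T-k}P_sP_{s+k}.\tag{2}$$

Thus each coordinate of DisC lists the first n autocorrelations of a sign sequence.

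**Lemma 5.1.** *Let π₀ = 1 and π_k = (−1)^{(T−k+1−F_k^x(ξ))/2}. Then π_{k−1}π_{k+1} = ξ_{x_k}ξ_{x_{T+1−k}} for 1 ≤ k < n.*

*Proof.* The exponent counts the negative terms in (2). Hence π_k is the product of all the terms, which is (P₀⋯P_{T−k})(P_k⋯P_T). It follows that π_{k−1}π_{k+1} = P_{k−1}P_kP_{T−k}P_{T−k+1}. □

### 5.2 Growing the Document

Steps 1 and 2 of the decoder use the first ⌊d/2⌋ coordinates. Step 3 uses the rest.

1. For each k < n, find the pair {x_k, x_{T+1−k}} by matching the signs in Lemma 5.1 against all pairs of words. This leaves 2^{n−1} possible openings y₁, …, y_{n−1}.
2. Extend each opening to length T. Given y₁, …, y_t, append the unused word u that maximizes

$$\sum_{i\le d/2}\ \sum_{k=2}^n z_{k,i}\,\xi^{(i)}_{y_{t-k+2}}\cdots\xi^{(i)}_{y_t}\,\xi^{(i)}_u.$$

3. Output a candidate whose embedding agrees with z(x) on the remaining coordinates.

Step 2 tests the next word against n − 1 blocks at once. Appendix C shows that their signals add up while their noise variances only add, which gives the following.

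**Lemma 5.2.** *Started from the true opening, Step 2 produces x with probability at least 1 − 2V²e^{−cdn/T}, where c > 0 is an absolute constant.*

*Proof of Theorem 5.1.* Two different pairs of words have the same product in a given coordinate with probability 1/2. So Step 1 fails with probability at most nV²2^{−⌊d/2⌋}.

A candidate other than x and its reversal differs from x in F₁ or F₂. The candidates are independent of the coordinates used in Step 3, so some wrong one passes with probability at most 2^n(3/4)^{d/2}.

Since n ≤ √T, we have d ≥ Cn log V. For large C, these two bounds and the failure probability in Lemma 5.2 sum to at most 1/V. □

## 6 Conclusion

We determined the word dimension at which a DisC embedding stores its text. Past the first few orders, each further block contributes its full capacity. Longer n-grams therefore allow shorter word vectors, and the whole embedding approaches the entropy of the document.

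Two questions remain open. For V polynomial in T, the efficient decoder needs a dimension larger than d\* by a factor of order log T, and we do not know whether this gap can be closed. Typicality also excludes the very frequent words of natural text, and the threshold for such documents is unknown.

## A Proof of Theorem 4.2

Write Δ_k = F_k^x − F_k^y. For θ ∈ ℝ^K put

$$p=\sum_{k\in K}\theta_k\Delta_k=\sum_S c_S\xi^S,\qquad \lambda=\|\theta\|_\infty.$$

All estimates below are uniform in x, y and θ.

**Lemma A.1.** *If T^{−1/2+3hη} ≤ λ ≤ T^{−3η} and T is large, then |E e^{ip}| ≤ T^{−n}.*

*Proof of Theorem 4.2.* We may assume K ≠ ∅. Let τ = T^{−3η}. The density τ^{−1}(1−|t|/τ)₊ has a nonnegative Fourier transform that equals 1 at the origin. Hence

$$\mathbb P(\Delta_k=0\ \forall k\in K)\le\tau^{-|K|}\int_{[-\tau,\tau]^K}|\mathbb Ee^{ip}|\,d\theta\le\left(2T^{-1/2+3h\eta}/\tau\right)^{|K|}+2^{|K|}T^{-n}.$$

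Since 3hη + 3η < 7hη, the claim follows. □

*Proof of Lemma A.1.* Let 𝓗 be the family of sets S with |S| ≥ h and c_S ≠ 0. It has three properties.

- (H1) |𝓗| ≤ 2nT, and any s words lie in at most T^{o(1)}D_s members.
- (H2) |c_S| ≤ T^{o(1)}λ for all S ∈ 𝓗.
- (H3) At least T^{1−η} members are *large*, meaning |c_S| ≥ λ.

The first two follow from typicality, because D_s = 1 for s ≥ h. For (H3), take k with |θ_k| = λ. Only O(T^{1−γ/2}) windows are degenerate, and the coefficients of Δ_k of degree k are at most T^{o(1)}. So at least T^{1−η/2−o(1)} sets of size k have a nonzero coefficient in Δ_k. Such a set can appear in another Δ_{k′} only as the monomial of a degenerate window. For all the others, c_S is a nonzero integer multiple of θ_k.

**Step 1: a random coloring.** Set N = T^{2η}λ^{−2} and ρ = (N/T)^{1/h}. The range of λ and the bound η ≤ γ/(8h) give

$$\rho\le T^{-4\eta},\qquad \max\left\{\frac1N,\ \frac1{\rho V},\ \frac T{V^h}\right\}\le T^{-8\eta+o(1)}.\tag{3}$$

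Color the words independently. Each color 1, …, h has probability ρ, and color 0 has the remaining probability. A set *survives* if it contains each of the colors 1, …, h. It is a *transversal* if it contains each of them exactly once.

Call (S₁, S₂, S₃, S₄) ∈ 𝓗⁴ a *tangle* if

- S₁△S₂ = S₃△S₄, a set we denote by B;
- A = S₁∩S₂ and A′ = S₃∩S₄ are both nonempty; and
- S₁∪S₂ meets S₃∪S₄.

Let Q be the number of tangles whose four sets survive. We claim that

$$\mathbb EQ\le N^2T^{-8\eta+o(1)}.\tag{4}$$

At the cost of a constant factor, assume that |A| ≥ |A′| and that S₃ meets S₁∪S₂. Put m = min{|A∩A′|, h} and

$$s=|A|,\qquad s'=|S_3\cap(S_1\cup S_2)|=|S_3\cap B|+|A\cap A'|.$$

Then s, s′ ≥ max{1, m}. Since |A′| + |S₃∩B| = |S₃| ≥ h, we also have s + s′ ≥ h + m.

The set S₄ is determined by the other three. By (H1), there are therefore at most T^{1+o(1)}D_sD_{s′} tangles with given s, s′ and m.

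If all four sets survive, each nonzero color appears either on a word of A∩A′ or on two different words of their union. At most m colors can do the former, so this event has probability O(ρ^{2h−m}). Finally,

$$T\rho^{2h-m}D_sD_{s'}\le T\rho^{2h-m}\left(1+\frac T{V^s}+\frac T{V^{s'}}+\frac{T^2}{V^{s+s'}}\right)\le N+\frac{2N^2}{\rho V}+\frac{N^2T}{V^h}.$$

Together with (3), this proves (4).

By (H3), the expected number of large transversals is at least NT^{−η}/2. The variance of this number is at most EQ, because disjoint sets are colored independently and intersecting sets S, S′ form the tangle (S, S, S′, S′). The expected number of surviving members of 𝓗 that are not transversals is O(Tρ^{h+1}) = O(ρN).

By the inequalities of Chebyshev and Markov, we can fix a coloring with at least NT^{−η}/4 large transversals, O(ρN) surviving non-transversals, and Q ≤ N²T^{−8η+o(1)}.

**Step 2: decoupling.** Let U_j be the set of words of color j, and let ξ′ be an independent copy of ξ. Condition on the signs in U₀ and apply Cauchy–Schwarz once for each of U₁, …, U_h. Averaging over U₀ with Jensen's inequality gives

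$$|\mathbb Ee^{ip}|^{2^h}\le\mathbb Ee^{iq},\qquad q=\sum_Sc_S\,\xi^{S\cap U_0}\prod_{j=1}^h\left(\xi^{S\cap U_j}-\xi'^{\,S\cap U_j}\right).$$

Only surviving sets contribute to q, and their terms are orthogonal. Write q = q₀ + q₁, where q₀ collects the transversals. By (H2) and (3),

$$\mathbb Eq_1^2\le T^{o(1)}\lambda^2\rho N\le T^{-2\eta+o(1)}.$$

Let ζ_w = ξ_w for w ∈ U₀ and ζ_w = ξ_w − ξ′_w otherwise. These variables are independent, symmetric and bounded. We have

$$q_0=\sum_{u\in U_1}\zeta_ua_u,\qquad a_u=\sum_{\text{transversals }S\ni u}c_S\,\zeta^{S\setminus\{u\}},$$

and no a_u depends on the signs in U₁.

**Step 3: the conditional variance.** Let Z = Σ_u a_u². By orthogonality, EZ ≥ λ²NT^{−η}/4 = T^η/4.

Expand Var Z as a sum of covariances over transversals S₁, S₂ ∋ u and S₃, S₄ ∋ u′. By symmetry, a covariance vanishes unless S₁△S₂ = S₃△S₄. By independence, it vanishes unless S₁∪S₂ meets S₃∪S₄. So only surviving tangles contribute. Likewise, any two transversals S, S′ through u give the surviving tangle (S, S, S′, S′). Therefore

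$$\operatorname{Var}Z+\max_u(\mathbb Ea_u^2)^2\le T^{o(1)}\lambda^4Q\le T^{-4\eta+o(1)}.$$

Thus q₁, Z − EZ and every a_u are polynomials of degree at most 2n with L² norm at most T^{−η/2}. Fix an even integer r. By hypercontractivity, their r-th moments are O_r(T^{−rη/2}). Hence the event

$$\mathcal E=\{Z\ge T^{\eta}/5\ \text{ and }\ |a_u|\le1\ \forall u\}$$

fails with probability O_r(VT^{−rη/2}). This event does not depend on the signs in U₁.

**Step 4: Taylor expansion.** Replace e^{iq₁} by Σ_{j<r}(iq₁)^j/j!. The expected error is at most E q₁^r = O_r(T^{−rη/2}). Expand this polynomial into monomials in ξ and ξ′. Their coefficients have absolute sum T^{O(r)}, and each monomial M involves at most rn words.

Condition on the signs outside U₁. Every u ∈ U₁ not involved in M contributes the factor cos² a_u to the conditional expectation of Me^{iq₀}. Since cos² a ≤ e^{−a²} for |a| ≤ 1, on 𝓔 this expectation has modulus at most e^{rn−Z}. Altogether,

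$$|\mathbb Ee^{iq}|\le O_r(VT^{-r\eta/2})+T^{O(r)}e^{rn-T^\eta/5}.$$

For a sufficiently large constant r, and then large T, the right side is at most T^{−n2^h}. □

## B Proof of Lemma 4.2

With probability 1 − o(1), the document x has the following properties.

- (P1) In any stretch of at most 8n positions, fewer than h positions repeat an earlier word of the stretch. So at most 2h − 2 of its positions hold a word that is not unique in it.
- (P2) Two disjoint windows of length at most n share fewer than 2h distinct words.
- (P3) All but o(T) stretches of 8n positions are free of repeats.

Indeed, (P1) and (P2) fail with probabilities O(T/V^h) and O(T²/V^{2h}), and (P3) follows from Markov's inequality. Now let y be as in the lemma. For each 4h ≤ k ≤ n, there is a bijection between the k-windows of y and those of x that preserves monomials.

**A common stretch.** By (P3), we can choose an n-window of y, starting at some a ≤ T − 2n, whose partner starts at a position t for which [t−3n, t+4n] is a repeat-free stretch of x. Let t_j be the start of the partner of the window at a + j, for 0 ≤ j ≤ n.

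We show by induction that |t_j − t_{j−1}| = 1. The monomials of consecutive windows of y differ in at most two words. So the windows at t_j and t_{j−1} share at least n − 2 ≥ 2h words, and they overlap by (P2). Both then lie in the repeat-free stretch, which forces |t_j − t_{j−1}| ≤ 1. The t_j are distinct, so the step is nonzero, and all steps have the same direction.

Reversing x if necessary, we have t_j = t + j. For j < n it follows that

$$\{y_{a+j},\,y_{a+j+n}\}=\{x_{t+j},\,x_{t+j+n}\}.$$

The window of y at a + j has a monomial of size n, so it consists exactly of the words x_{t+j}, …, x_{t+j+n−1}. Hence y_{a+j} = x_{t+j}, and the two documents share n consecutive words.

**Extension.** Suppose that the n words of y ending at position b < T equal the n words of x ending at position t. Let u = y_{b+1}. By (P1), at most 2h − 1 positions of x within distance 2n of t hold either u or a word that is repeated in that range. We can therefore choose k ∈ [4h, 8h] such that x_{t−k+1} and x_{t−k+2} are both unique in that range and different from u.

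Let M be the monomial of the positions [t−k+2, t] of x. The k-window of y ending at b + 1 has monomial M△{u}, and so does some k-window W of x. By (P1), |M| ≥ k − 1 − (2h−2) ≥ 2h + 1. Hence W overlaps [t−k+2, t] by (P2).

The monomial of W contains x_{t−k+2} and omits x_{t−k+1}. By uniqueness, W contains the first of these positions and not the second. Thus W = [t−k+2, t+1] and u = x_{t+1}.

The same argument extends the match to the left. So all of y occurs inside x, and since their lengths are equal, y = x. □

## C Proof of Lemma 5.2

Fix n − 1 ≤ t < T and a word u outside {x₁, …, x_t}. Given the true prefix, one coordinate contributes to the score of u the amount

$$Y=\xi_uP_tW,\qquad W=\sum_{k=2}^nF_k^x\,P_{t-k+1}.$$

The mean EY counts the k for which {x_{t−k+2}, …, x_t, u} is the word set of a k-window of x. It equals n − 1 if u = x_{t+1} and 0 otherwise.

Since the words of x are distinct, P₀, …, P_T are independent uniform signs. By (2), W is a sum of at most nT terms P_sP_{s+k}P_{t−k+1}. Each cubic monomial arises at most three times. The linear terms are P_{t+1}, which arises n − 1 times, and the P_{t−2k+1}, each arising at most once. Hence

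$$\mathbb EY^2=\mathbb EW^2\le3nT+n^2+n\le5nT,$$

and hypercontractivity gives EY⁴ = EW⁴ = O(n²T²).

Each F_k^x is a sum of at most T independent signs, because the pairs {s, s+k} form a forest. Also |Y| ≤ Σ_k |F_k^x|. For |μ| ≤ 1/T, convexity and n² ≤ T give

$$\mathbb Ee^{2|\mu Y|}\le\max_k\mathbb Ee^{2n|\mu F_k^x|}\le2e^{2\mu^2n^2T}\le2e^2.$$

By Taylor's theorem and Cauchy–Schwarz, for an absolute constant C₁,

$$\mathbb Ee^{\mu Y}\le1+\mu\,\mathbb EY+\mu^2\,\mathbb E\left[Y^2e^{|\mu Y|}\right]\le\exp\left(\mu\,\mathbb EY+C_1\mu^2nT\right).$$

Take μ = ±c₁/T for a small absolute constant c₁. By the Chernoff bound, the average of Y over ⌊d/2⌋ coordinates deviates from its mean by n/4 or more with probability at most 2e^{−cdn/T}.

There are at most V² pairs (t, u). If none of them deviates by that much, then the true word has the highest score at every step, because n − 1 ≥ n/2. By induction on t, Step 2 produces x. □
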